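# DOMAINS AND LOCAL BOUNDEDNESS OF MONOTONE OPERATORS IN b-BARRELLED SPACES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $X$ is a real, Hausdorff, locally convex space with dual $X^*$, and $\langle x,x^*\rangle$ is the pairing between them. A multivalued mapping $T:X\to X^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for any two points $(x,x^*)$, $(y,y^*)$ of its graph. It is *maximal* monotone if no point can be added to the graph without losing this property. We write $D(T)$ and $R(T)$ for the domain and range of $T$, and core for the algebraic interior. We call $T$ *locally bounded* at $x$ if the image $T(U)$ of some neighborhood $U$ of $x$ is equicontinuous.

Rockafellar [9, Theorem 1] proved that if $X$ is a Banach space, $T$ is maximal monotone, and

$$\operatorname{int}(\operatorname{conv}D(T))\ne\emptyset,\tag{1.1}$$

then $\operatorname{int}D(T)$ is convex and dense in $D(T)$, and its points are the only points of $\operatorname{cl}D(T)$ where $T$ is locally bounded. In general locally convex spaces he needed a further equicontinuity assumption [9, Theorem 2]. Fitzpatrick, Hess and Kato [4] obtained local boundedness at interior points in Fréchet spaces, and Borwein and Fitzpatrick [2] obtained it at absorbing points in Banach spaces.

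Condition (1.1) was later relaxed by means of Fitzpatrick's function [5]; see [11]. Let $E(T)$ be the set of $x$ such that, for some $x^*$, the numbers $\langle x-y,x^*-y^*\rangle$ are bounded below as $(y,y^*)$ runs over the graph of $T$. This is a convex set containing $D(T)$, so (1.1) implies

$$\operatorname{core}E(T)\ne\emptyset.\tag{1.2}$$

Voisei [14, Theorem 5] derived Rockafellar's conclusions from (1.2) in barrelled *normed* spaces. Some such hypothesis is needed even in $c_0$, where $\operatorname{cl}D(T)$ can be nonconvex, as Boţ [3] showed building on work of W. Yang.

For arbitrary barrelled spaces, it is asserted in [14, formula (2)], with a reference to [13], that $T$ is locally bounded on $\operatorname{core}E(T)\cap\operatorname{cl}D(T)$. It is deduced in [14, Theorem 2] that (1.2) implies $\operatorname{int}D(T)\neq\emptyset$ when $\operatorname{cl}D(T)$ is convex. Both statements are false in that generality (Corollary 2.2 and Section 4).

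We shall extend the domain assertion to a class of spaces that contains all inductive limits of Banach spaces. Within this class we determine exactly when local boundedness survives.

Call a set $V\subset X$ *boundedly closed* if it contains the limit of each bounded, convergent net of its points. The space $X$ is *b-barrelled* if every absorbing, absolutely convex, boundedly closed set is a neighborhood of $0$ (compare [6, Chapter 8]). Such a space is barrelled.

Every barrelled metrizable space is b-barrelled, since its boundedly closed sets are closed. The property passes to Hausdorff locally convex inductive limits, since continuous linear maps pull boundedly closed sets back to boundedly closed sets. Thus all ultrabornological spaces are b-barrelled. These include the (LF)-spaces, the complete bornological spaces, and in particular the spaces $\mathscr D(\Omega)$ and $\mathscr D'(\Omega)$ of test functions and distributions.

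A linear map $L:X\to X^*$ is called *skew* if $\langle x,Lx\rangle=0$ for all $x$.

**THEOREM 1.** *Let $X$ be b-barrelled, and let $T:X\to X^*$ be a maximal monotone operator satisfying* (1.2).

(a) *The set $\operatorname{int}D(T)$ equals $\operatorname{core}E(T)$. It is nonempty, convex, and dense in $\operatorname{cl}D(T)$.*

(b) *Each point of $\operatorname{int}D(T)$ has a neighborhood $U$ such that $T(B)$ is equicontinuous for every bounded set $B\subset U$. No boundary point of $D(T)$ has such a neighborhood.*

(c) *If $R(T)$ lies in the linear span of one equicontinuous set, then $T$ is locally bounded at every point of $\operatorname{int}D(T)$. Otherwise $T$ is locally bounded at no point of $\operatorname{cl}D(T)$.*

(d) *If $X$ is nuclear, then $T=L+T_0$, where $L:X\to X^*$ is a skew linear map and $T_0$ is a maximal monotone operator that is locally bounded at every point of $\operatorname{int}D(T)$.*

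The proofs of this theorem and of the other results stated here are in Section 3.

In [9], both the convexity of $\operatorname{int}D(T)$ and the demicontinuity of $T$ are derived from local boundedness. By Theorem 1 and the next corollary, both persist in b-barrelled spaces even when local boundedness fails.

**COROLLARY 1.1.** *Under the hypothesis of Theorem 1, $T$ is upper semicontinuous at each point of $\operatorname{int}D(T)$, from the topology of $X$ to the weak\* topology.*

**COROLLARY 1.2.** *Under the hypothesis of Theorem 1, suppose that $X$ is metrizable, or that $X$ is a countable union of bounded sets (for example, an (LB)-space). Then $T$ is locally bounded at each point of $\operatorname{int}D(T)$.*

Thus Theorem 1 contains Rockafellar's theorem under (1.1) and Voisei's theorem for normed spaces. We claim no novelty for normed or Fréchet spaces. The next corollary dispenses with the bounded set required in [9, Corollary 2.3], under a hypothesis on the dual.

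**COROLLARY 1.3.** *Let $X$ be semi-reflexive with b-barrelled strong dual (for example, a reflexive Fréchet space, $\mathscr D(\Omega)$, or $\mathscr D'(\Omega)$). If $T:X\to X^*$ is maximal monotone and $0\in\operatorname{core}(\operatorname{conv}R(T))$, then $0\in T(x)$ for some $x$.*

Whether all of Rockafellar's conclusions hold in a given b-barrelled space turns out to be a linear question. By a *Banach extension* of $X$ we mean a Hausdorff locally convex space $Z$ with a continuous, open, linear surjection $Q:Z\to X$ whose kernel is a Banach space in the induced topology.

**THEOREM 2.** *For a b-barrelled space $X$, the following are equivalent.*

(a) *Every maximal monotone operator $T:X\to X^*$ satisfying* (1.2) *is locally bounded at each point of $\operatorname{int}D(T)$.*

(b) *Every maximal monotone operator $T:X\to X^*$ with $D(T)=X$ is locally bounded at each point.*

(c) *On every Banach extension of $X$, each separately continuous, skew-symmetric bilinear form is continuous.*

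**COROLLARY 2.1.** *If $X$ is b-barrelled and nuclear, these conditions hold if and only if each separately continuous, skew-symmetric bilinear form on $X$ itself is continuous.*

**COROLLARY 2.2.** *For every nonempty open set $\Omega\subset\mathbf R^n$, the conditions of Theorem 2 hold for $\mathscr D'(\Omega)$ and fail for $\mathscr D(\Omega)$.*

Section 4 shows that "b-barrelled" cannot be weakened to "barrelled" in Theorem 1(a), even when $\operatorname{conv}D(T)=X$. We do not claim that b-barrelledness is necessary for that assertion. Nor do we treat the second hypothesis of [9, Theorem 1], which concerns reflexive Banach spaces (see [7, Theorem 1.14]).

## 2. GENERAL DOMAIN THEOREM

Theorem 1(a) is a special case of a statement about convex functions, which will also supply the operators needed for Theorem 2.

For $\zeta=(x,x^*)$ and $\eta=(y,y^*)$ in $X\times X^*$, put

$$q(\zeta)=\langle x,x^*\rangle,\qquad \zeta\cdot\eta=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

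Then $q(\zeta-\eta)=q(\zeta)+q(\eta)-\zeta\cdot\eta$. For $F:X\times X^*\to(-\infty,\infty]$, let

$$F^\bullet(\zeta)=\sup_\eta\,[\zeta\cdot\eta-F(\eta)],\qquad E(F)=\{x\mid F(x,x^*)<\infty\text{ for some }x^*\}.$$

Let $\mathscr F$ be the class of convex functions $F\ge q$ that are lower semicontinuous when $X$ has its given topology and $X^*$ has the weak\* topology.

A *disk* is an absolutely convex, weak\*-closed, equicontinuous set $A\subset X^*$. It is weak\*-compact, and it is the unit ball of a Banach space $X_A^*=\operatorname{span}A$. Polars are denoted by $A^\circ$.

**THEOREM 3.** *Let $X$ be b-barrelled, $F\in\mathscr F$, and $\bar x\in\operatorname{core}E(F)$. Then $\bar x\in\operatorname{int}E(F)$, and there is an $\bar x^*\in X^*$ with*

$$F^\bullet(\bar x,\bar x^*)\le\langle\bar x,\bar x^*\rangle.$$

The last step of the proof, which takes a subgradient of a marginal function, is familiar from normed spaces [11], [14, Theorem 5]. The following two lemmas make it available here.

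**LEMMA 1.** *Let $X$ be barrelled, $F\in\mathscr F$, and $0\in\operatorname{core}E(F)$. For each nonempty bounded set $B\subset X$ and each real $c$, the set*

$$A=\{x^*\mid F(x,x^*)\le c\text{ for some }x\in B\}$$

*is equicontinuous.*

*Proof.* Put $N(x^*)=\sup_{x\in B}|\langle x,x^*\rangle|$, and fix $(v,v^*)$ with $d=F(v,v^*)<\infty$. Let $x\in B$, $F(x,x^*)\le c$, and $0<s\le1$. Applying $q\le F$ at the point $(v+sx,v^*+sx^*)/(1+s)$ and using convexity, we get

$$\langle v+sx,v^*+sx^*\rangle\le(1+s)(d+sc).$$

Hence

$$s\langle v,x^*\rangle\le 2|d|+2|c|+|\langle v,v^*\rangle|+N(v^*)+s^2N(x^*).$$

Take $s=(1+N(x^*))^{-1/2}$, so that the last term is at most $1$. Since $E(F)$ is absorbing, the functionals

$$(1+N(x^*))^{-1/2}x^*\qquad(x^*\in A)$$

are pointwise bounded, hence equicontinuous. In particular they are uniformly bounded on $B$. Thus $N(1+N)^{-1/2}$ is bounded on $A$, and so is $N$. It follows that $A$ is equicontinuous.

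**LEMMA 2.** *Let $X$ be b-barrelled, $F\in\mathscr F$, and $0\in\operatorname{core}E(F)$. If $c>F(0,x_0^*)$ for some $x_0^*$, then*

$$V_c=\{x\mid F(x,x^*)\le c\text{ for some }x^*\}$$

*is a neighborhood of $0$.*

*Proof.* The set $V_c$ is convex. It is absorbing, because $F<c$ near $(0,x_0^*)$ on every segment from that point to a point where $F$ is finite.

Let $(x_\alpha)$ be a bounded net in $V_c$ converging to $x$, and choose $x_\alpha^*$ with $F(x_\alpha,x_\alpha^*)\le c$. By Lemma 1, the net $(x_\alpha^*)$ has a weak\* cluster point $x^*$. Lower semicontinuity gives $F(x,x^*)\le c$. Thus $V_c$ is boundedly closed, and $V_c\cap(-V_c)$ is a neighborhood of $0$.

*Proof of Theorem 3.* Replacing $F$ by $F(\bar x+x,x^*)-\langle\bar x,x^*\rangle$, we may assume that $\bar x=0$. By Lemma 2, $0\in\operatorname{int}E(F)$, and the convex function

$$h(x)=\inf_{x^*}F(x,x^*)$$

is bounded above near $0$. Moreover $h(0)\ge0$, since $F\ge q$. Hence $h$ has a subgradient $\bar x^*\in X^*$ at $0$. Then $F(x,x^*)\ge\langle x,\bar x^*\rangle$ for all $(x,x^*)$, which says that $F^\bullet(0,\bar x^*)\le0$.

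Now let $T$ be maximal monotone. Its Fitzpatrick function [5] is

$$\varphi(\zeta)=\sup_{\eta\in\operatorname{graph}T}[\zeta\cdot\eta-q(\eta)]=q(\zeta)-\inf_{\eta\in\operatorname{graph}T}q(\zeta-\eta).$$

Thus $E(\varphi)=E(T)$. By maximality, $\varphi\in\mathscr F$, and $\varphi=q$ precisely on the graph of $T$. The definition of $\varphi$ gives

$$\langle v-y,y^*\rangle\le\varphi(v,v^*)-\langle y,v^*\rangle\qquad(y^*\in T(y),\ v\in X,\ v^*\in X^*).\tag{2.1}$$

Put $\psi=\varphi^\bullet$. Since $\varphi=q$ on the graph, $\psi\ge\varphi$. By the definition of $\varphi$, we have $\psi\le q$ on the graph. So $\psi$ also belongs to $\mathscr F$ and equals $q$ precisely on the graph. In addition,

$$\zeta\cdot\eta\le\psi(\zeta)+\varphi(\eta)\le\psi(\zeta)+\psi(\eta).\tag{2.2}$$

**COROLLARY 3.1.** *Let $X$ be b-barrelled, and let $T$ be maximal monotone with $0\in\operatorname{core}D(T)$ and $0\in T(0)$. For each $\varepsilon>0$ there are a disk $A$ and an absolutely convex neighborhood $V\subset\varepsilon A^\circ$ of $0$ such that the convex set*

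$$C=\{(x,x^*)\mid x\in V,\ \psi(x,x^*)\le\varepsilon\}$$

*has the following properties.*

(i) *The projection of $C$ on $X$ is $V$.*

(ii) *If $(x,x^*)$ and $(-x,y^*)$ belong to $C$, then $x^*+y^*\in A$.*

(iii) *$|\zeta\cdot\eta|\le3\varepsilon$ for all $\zeta,\eta\in C$.*

*Moreover, $\langle y,y^*\rangle\le2\varepsilon$ whenever $y\in\frac12V$ and $y^*\in T(y)$.*

*Proof.* We have $\psi(0,0)=0$ and $E(\psi)\supset D(T)$. By Lemma 1, some disk $A$ contains $2\{x^*\mid\psi(0,x^*)\le\varepsilon\}$. Lemma 2 provides a $V\subset\varepsilon A^\circ$ satisfying (i), and (ii) follows from the convexity of $\psi$.

By (2.2), $\zeta\cdot\eta\le2\varepsilon$ on $C\times C$. By (i) and (ii), for each $\zeta\in C$ we can write $-\zeta=\zeta'-(0,a)$ with $\zeta'\in C$ and $a\in A$. Hence $-\zeta\cdot\eta\le2\varepsilon+\varepsilon$, which proves (iii).

Finally, let $y\in\frac12V$ and $y^*\in T(y)$, and choose $\zeta=(2y,v^*)\in C$. Then (2.1) gives

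$$\langle y,y^*\rangle\le\varepsilon-\tfrac14\,\zeta\cdot\zeta\le2\varepsilon.$$

Write $Q$ and $\rho$ for the projections of $X\times X^*$ on $X$ and $X^*$. The next result places the graph of $T$ inside a linear relation that is skew up to a bounded error. The construction is of the kind used for twisted sums of Banach spaces.

**COROLLARY 3.2.** *Under the hypothesis of Corollary 3.1, there exist a linear subspace $Z$ of $X\times X^*$ containing the graph of $T$, a seminorm $w$ on $Z$, and a disk $A$, with the following properties.*

(i) *$|z\cdot z'|\le16\,w(z)w(z')$ for all $z,z'\in Z$.*

(ii) *The kernel of $Q$ in $Z$ is $\{0\}\times X_A^*$, and $w(0,a)\le\|a\|_A\le3w(0,a)$ for $a\in X_A^*$.*

(iii) *$Q$ maps $\{z\in Z\mid w(z)\le1\}$ onto a neighborhood of $0$.*

*Proof.* Take $A,V,C$ from Corollary 3.1 with $\varepsilon=1$. The set

$$\Gamma=C-C+(\{0\}\times A)$$

is absolutely convex and contains $C$. Let $Z$ be its span and $w$ its gauge. Since $\psi$ is convex and $\psi(0,0)=0$, each point of the graph has a positive multiple in $C$. So the graph lies in $Z$.

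Property (iii) holds because $Q(C)=V$. Expanding $z\cdot z'$ for $z,z'\in\Gamma$ gives the bound $4\cdot3+2+2=16$, and (i) follows.

If $(0,x^*)\in\Gamma$, then $x^*\in x_1^*-x_2^*+A$, where $(v,x_1^*)$ and $(v,x_2^*)$ belong to $C$ for some $v$. Choose $(-v,x_3^*)\in C$. Both $x_1^*+x_3^*$ and $x_2^*+x_3^*$ lie in $A$, so $x^*\in3A$. Since also $\{0\}\times A\subset\Gamma$, we obtain (ii).

## 3. PROOFS OF THEOREMS 1 AND 2 AND THEIR COROLLARIES

Translating the graph of $T$ affects neither the hypotheses nor the conclusions, and we shall do so freely.

*Proof of Theorem 1.* (a) Let $\bar x\in\operatorname{core}E(T)$. Theorem 3, applied to $\varphi$, shows that $\bar x\in\operatorname{int}E(T)$ and that $\psi(\bar x,\bar x^*)\le\langle\bar x,\bar x^*\rangle$ for some $\bar x^*$. The inequality means that $\bar x^*\in T(\bar x)$. Therefore

$$\emptyset\ne\operatorname{int}E(T)=\operatorname{core}E(T)\subset D(T)\subset E(T).$$

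Since $E(T)$ is convex, (a) follows.

(b) Suppose that $0\in\operatorname{int}D(T)$ and $0\in T(0)$. Take $U=\frac12V$, with $V$ from Corollary 3.1 for $\varepsilon=1$. If $B\subset U$ is bounded, $y\in B$ and $y^*\in T(y)$, then (2.1) gives

$$\langle v,y^*\rangle\le2+\varphi(v,v^*)+\sup_{x\in B}|\langle x,v^*\rangle|.$$

Since $E(T)$ is absorbing, $T(B)$ is pointwise bounded, hence equicontinuous.

At the boundary we argue as in [9, Lemmas 2 and 3]. Suppose that a boundary point $x$ has a neighborhood of the stated kind. By (a), $T$ is then equicontinuous on a segment $[x_1,x]$ with $[x_1,x)\subset\operatorname{int}D(T)$. Let $y_n\to x$ in $[x_1,x)$, and let $y^*$ be a weak\* cluster point of a sequence $y_n^*\in T(y_n)$. Equicontinuity allows passage to the limit in the monotonicity inequality, so $y^*\in T(x)$ by maximality. By (a), some nonzero $f\in X^*$ attains its maximum over $D(T)$ at $x$. Maximality then gives $y^*+\lambda f\in T(x)$ for all $\lambda\ge0$, a contradiction.

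(c) Suppose that $T$ is locally bounded at a point of $\operatorname{cl}D(T)$. By (a), there are a point $v_0$, a disk $A$, and an absolutely convex neighborhood $W\subset A^\circ$ of $0$ such that $v_0+W\subset D(T)$ and $T(v_0+W)\subset A$. For $y^*\in T(y)$ and $u\in W$, monotonicity gives

$$\langle v_0+u-y,y^*\rangle\le1+\sup_{a\in A}|\langle v_0-y,a\rangle|.$$

So $y^*$ is bounded on $W$. Hence $R(T)\subset\operatorname{span}W^\circ$.

For the converse, let $0\in\operatorname{int}D(T)$ and $0\in T(0)$. We shall use only that $T(U)\subset X_A^*$ for some neighborhood $U$ of $0$ and some disk $A$. The set

$$V=\{x\mid\varphi(x,x^*)\le1\text{ for some }x^*\in A\}$$

is convex, and it is closed because $A$ is weak\*-compact. If $v\in U$ and $v^*\in T(v)$, then for small $t>0$ we have $tv^*\in A$ and $\varphi(tv,tv^*)\le t\langle v,v^*\rangle\le1$. Thus $V$ is absorbing, and since $X$ is barrelled it is a neighborhood of $0$.

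Choose an absolutely convex neighborhood $W\subset V\cap A^\circ$ of $0$. For $y,u\in\frac12W$ and $y^*\in T(y)$, inequality (2.1) with $v=y+u$ yields $\langle u,y^*\rangle\le2$. Hence $T(\frac12W)$ is equicontinuous.

(d) Assume that $0\in\operatorname{int}D(T)$ and $0\in T(0)$, and take $Z,w,A$ from Corollary 3.2. Since $X$ is nuclear, there is a disk $A'\supset A$ for which the inclusion $X_A^*\to X_{A'}^*$ is nuclear [8, Section 4.1]. That is,

$$a=\sum_n\lambda_n\alpha_n(a)\,a_n\qquad(a\in X_A^*),$$

where $\sum|\lambda_n|<\infty$, $a_n\in A'$, and the $\alpha_n$ are linear functionals of norm at most $1$ on $X_A^*$.

Regard each $\alpha_n$ as a functional on the kernel of $Q$, and extend it to $Z$ so that $|\alpha_n|\le3w$. The same series then defines a linear map $J:Z\to X_{A'}^*$ that agrees with $\rho$ on the kernel of $Q$ and satisfies $\|Jz\|_{A'}\le k\,w(z)$ for a constant $k$. Since $Q(Z)=X$, there is a linear map $\Lambda:X\to X^*$ with

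$$\rho z=\Lambda Qz+Jz\qquad(z\in Z).$$

Let $W=Q(\{w\le1\})\cap(A')^\circ$, a neighborhood of $0$. Given $u,v\in W$, write $u=Qz$ and $v=Qz'$ with $w(z),w(z')\le1$. Then

$$|\langle v,\Lambda u\rangle+\langle u,\Lambda v\rangle|=|z\cdot z'-\langle v,Jz\rangle-\langle u,Jz'\rangle|\le16+2k.$$

Therefore the formula

$$\langle v,\Sigma u\rangle=\tfrac12(\langle v,\Lambda u\rangle+\langle u,\Lambda v\rangle)$$

defines a linear map $\Sigma$ of $X$ into $\operatorname{span}W^\circ$, and $L=\Lambda-\Sigma$ is skew.

The linear bijection $(x,x^*)\mapsto(x,x^*-Lx)$ preserves $q$. Hence $T_0=T-L$ is maximal monotone, with the same domain as $T$. For $z=(y,y^*)$ in the graph of $T$,

$$y^*-Ly=Jz+\Sigma y\in\operatorname{span}(A'\cup W^\circ).$$

By (c), $T_0$ is locally bounded on $\operatorname{int}D(T)$.

*Proof of Corollary 1.1.* Assume that $0\in\operatorname{int}D(T)$ and $0\in T(0)$. It suffices to show that if $y_\alpha\to0$ and $y_\alpha^*\in T(y_\alpha)$, then $(y_\alpha^*)$ has a weak\* cluster point in $T(0)$.

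Corollary 3.1 gives $\limsup\langle y_\alpha,y_\alpha^*\rangle\le0$. So, by (2.1),

$$\limsup_\alpha\,\langle v,y_\alpha^*\rangle\le\varphi(v,v^*)\qquad\text{for all }(v,v^*).$$

Since $E(T)$ is absorbing, each scalar net $\langle v,y_\alpha^*\rangle$ is eventually bounded. A universal subnet therefore converges pointwise to a linear functional $y^*$, and $y^*(v)\le\varphi(v,v^*)$ for all $(v,v^*)$. By Lemma 2, $y^*$ is bounded above near $0$, so it is continuous. Taking $(v,v^*)$ in the graph of $T$, we get $\langle -v,y^*-v^*\rangle\ge0$. Hence $y^*\in T(0)$.

*Proof of Corollary 1.2.* Assume that $0\in\operatorname{int}D(T)$, and let $U$ be as in Theorem 1(b).

If $X$ is metrizable, take a base $U\supset U_1\supset U_2\supset\cdots$ of neighborhoods of $0$. If no $T(U_n)$ were equicontinuous, we could choose $y_n\in U_n$ and $y_n^*\in T(y_n)\setminus U_n^\circ$. The sequence $(y_n)$ is bounded, so $(y_n^*)$ would lie in some $U_m^\circ$. This is impossible for $n=m$.

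Now let $X$ be the union of bounded sets $B_1\subset B_2\subset\cdots$. Each set $A_n=T(U\cap B_n)$ is equicontinuous, so $\lambda_nA_n\subset B_n^\circ$ for some $\lambda_n>0$. The union of the sets $\lambda_nA_n$ is pointwise bounded, hence equicontinuous, and its span contains $T(U)$. The proof of Theorem 1(c) now applies.

*Proof of Corollary 1.3.* The dual of the strong dual of $X$ is $X$, and $T^{-1}$ is maximal monotone. Apply Theorem 1(a) to $T^{-1}$.

*Proof of Theorem 2.* It is clear that (a) implies (b).

*Condition* (c) *implies* (a). By Theorem 1(a), we may assume that $0\in\operatorname{int}D(T)$ and $0\in T(0)$. Give the space $Z$ of Corollary 3.2 the topology generated by $w$ and the seminorms $p\circ Q$, where $p$ is a continuous seminorm on $X$. By (ii) and (iii) of that corollary, $Z$ is Hausdorff, the kernel of $Q$ is a Banach space, and $Q$ is open. So $Z$ is a Banach extension of $X$.

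The bilinear form

$$b(z,z')=\langle Qz',\rho z\rangle-\langle Qz,\rho z'\rangle=2\langle Qz',\rho z\rangle-z\cdot z'$$

is skew-symmetric. By (i) it is continuous in $z'$, and therefore it is separately continuous. By hypothesis it is continuous, and by (i) again so is $\langle Qz',\rho z\rangle$.

Hence $\rho(N)\subset Q(N)^\circ$ for some neighborhood $N$ of $0$ in $Z$. Since $Q$ is open, $\rho(N)$ is equicontinuous. Its span contains $R(T)$, and Theorem 1(c) applies.

*Condition* (b) *implies* (c). Let $Q:Z\to X$ be a Banach extension with kernel $G$, and let $b$ be a separately continuous, skew-symmetric form on $Z$. Choose a continuous seminorm $w_0$ on $Z$ that induces the topology of $G$.

The space $Z$ is barrelled (a special case of [10]). Indeed, a pointwise bounded family $(f_i)$ in $Z^*$ is dominated on $G$ by a multiple $kw_0$. Extend the restrictions $f_i|_G$ to functionals $\tilde f_i$ with $|\tilde f_i|\le kw_0$. The differences $f_i-\tilde f_i$ come from a pointwise bounded family in $X^*$, so they are equicontinuous, and so is $(f_i)$.

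The functionals $b(\cdot,g)$ with $g\in G$ and $w_0(g)\le1$ are pointwise bounded, hence equicontinuous. So there is a continuous seminorm $w\ge w_0$ with

$$|b(z,g)|\le w(z)w(g)\qquad(z\in Z,\ g\in G).$$

For each $z$, extend $-b(z,\cdot)|_G$ to a functional $f_z$ on $Z$ with $|f_z|\le w(z)w$. Then $b(z,\cdot)+f_z$ vanishes on $G$, so there is an $x_z^*\in X^*$ with

$$\langle Qz',x_z^*\rangle=b(z,z')+f_z(z')\qquad(z'\in Z).$$

The points $\zeta_z=(Qz,x_z^*)$ satisfy

$$\zeta_z\cdot\zeta_{z'}=f_z(z')+f_{z'}(z)\le w(z)^2+w(z')^2.\tag{3.1}$$

We now use a minimality argument of the type introduced by Svaiter [12]. Let $\mathscr H$ be the set of functions $H:X\times X^*\to(-\infty,\infty]$ such that

$$H(\zeta)+H(\eta)\ge\zeta\cdot\eta\quad\text{for all }\zeta,\eta,\qquad H(\zeta_z)\le w(z)^2\quad\text{for all }z.$$

By (3.1), $\mathscr H$ contains the function $\zeta\mapsto\inf\{w(z)^2\mid\zeta_z=\zeta\}$, where $\inf\emptyset=\infty$. Every member $H$ satisfies $H\ge q$ and $H\ge H^\bullet$. The infimum of a chain in $\mathscr H$ belongs to $\mathscr H$, so there is a minimal member $H$.

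Lowering $H$ at a single point to the value of $\max(H^\bullet,q)$ gives another member of $\mathscr H$. Hence $H=\max(H^\bullet,q)$, and $H$ and $H^\bullet$ are finite at the same points. The function $\frac12(H+H^\bullet)$ also belongs to $\mathscr H$, so it equals $H$. Consequently $H=H^\bullet$.

Thus $H\in\mathscr F$, and $E(H)=X$ because $Q$ is onto. The set $M=\{\zeta\mid H(\zeta)=q(\zeta)\}$ is monotone, and by Theorem 3 its projection on $X$ is all of $X$. Extend $M$ to a maximal monotone operator. By hypothesis (b) and Theorem 1(c), we have $\rho(M)\subset X_A^*$ for some disk $A$.

Fix $z\in Z$ and choose $\zeta=(Qz,x^*)\in M$. If $w(z')\le1$, then

$$\langle Qz',x^*\rangle-b(z,z')+f_{z'}(z)=\zeta\cdot\zeta_{z'}\le q(\zeta)+1,$$

and $|f_{z'}(z)|\le w(z)$. Since $x^*\in X_A^*$, it follows that $b(z,\cdot)$ is bounded on the symmetric neighborhood

$$N=\{z'\mid w(z')\le1,\ Qz'\in A^\circ\},$$

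which does not depend on $z$. The functionals $b(\cdot,z')$ with $z'\in N$ are therefore pointwise bounded, hence equicontinuous. Thus $b$ is continuous.

*Proof of Corollary 2.1.* Necessity is the case $Z=X$ of Theorem 2(c). For sufficiency, write $T=L+T_0$ by Theorem 1(d). The form $\langle y,Lx\rangle$ is skew-symmetric and separately continuous, so it is continuous. Hence $L$ is locally bounded everywhere, and $T$ is locally bounded on $\operatorname{int}D(T)$.

*Proof of Corollary 2.2.* Both spaces are nuclear, and each is the dual of the other. Write $\mathscr D_K$ for the Fréchet space of test functions supported in a compact set $K\subset\Omega$.

Let $L:\mathscr D'(\Omega)\to\mathscr D(\Omega)$ be skew. The identity $\langle g,Lf\rangle=-\langle f,Lg\rangle$ shows that $L$ maps bounded sets to bounded sets. In particular, the functions $L\delta_t$ $(t\in\Omega)$ all belong to one space $\mathscr D_K$. Since

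$$(Lf)(t)=-\langle f,L\delta_t\rangle,$$

we have $Lf=0$ whenever $f$ vanishes near $K$. In particular $L\delta_t=0$ for $t\notin K$, so $R(L)\subset\mathscr D_K$.

Moreover $Lf=L(\chi f)$ if $\chi$ is a test function equal to $1$ near $K$. The compactly supported distributions form a countable union of bounded sets. So $R(L)$ is a countable union of bounded subsets of the metrizable space $\mathscr D_K$, and it therefore lies in the span of one bounded subset. That subset is equicontinuous on $\mathscr D'(\Omega)$.

A skew linear map defined everywhere is maximal monotone, so $L$ is locally bounded by Theorem 1(c). Thus the form $\langle g,Lf\rangle$ is continuous, and Corollary 2.1 applies.

For $\mathscr D(\Omega)$, choose distinct points $t_0,t_1,\dots$ of $\Omega$ that eventually leave every compact subset, and put

$$b(u,v)=\sum_{k\ge1}\big[\partial_1^ku(t_0)\,v(t_k)-\partial_1^kv(t_0)\,u(t_k)\big].$$

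This form is skew-symmetric and separately continuous.

Let $U$ be a neighborhood of $0$, and let $K\subset\Omega$ be a closed ball about $t_0$ containing no other $t_k$. For some $m$, the set $U$ contains all $u\in\mathscr D_K$ of sufficiently small $C^m$-norm. Choose $v\in U$ that is nonzero at $t_{m+1}$ and vanishes near every other $t_k$. Then

$$b(u,v)=\partial_1^{m+1}u(t_0)\,v(t_{m+1})$$

is unbounded as $u$ ranges over $U\cap\mathscr D_K$. Hence $b$ is not continuous. The operator $u\mapsto b(u,\cdot)$ is maximal monotone, everywhere defined, and nowhere locally bounded.

## 4. A COUNTEREXAMPLE IN A BARRELLED SPACE

**THEOREM 4.** *There exist a barrelled space $X$ and a single-valued maximal monotone operator $T:X\to X^*$ such that*

$$\operatorname{conv}D(T)=\operatorname{cl}D(T)=X,\qquad\operatorname{core}D(T)=\emptyset .$$

The space is of the type constructed by Amemiya and Kōmura [1], in which all bounded sets are finite-dimensional. We give a direct construction.

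*Proof.* Let $X$ have a Hamel basis $(e_\gamma)$ indexed by the ordinals $\gamma<\mathfrak c$, where $\mathfrak c$ is the cardinal of the continuum. There are $\mathfrak c$ linearly independent sequences $s=(s_1,s_2,\dots)$ in $X$, and $\mathfrak c$ has uncountable cofinality. By transfinite recursion, we can therefore assign to these sequences distinct ordinals $\gamma(s)\ge2$ such that $s$ lies in the span of $\{e_i\mid i<\gamma(s)\}$. On that span, choose a linear functional $\lambda_s$ with $\lambda_s(s_n)=n$ for all $n$.

Define a skew-symmetric bilinear form $S$ on $X$ as follows. For $i<j$, let $S(e_i,e_j)=\lambda_s(e_i)$ if $j=\gamma(s)$, and let $S(e_i,e_j)=0$ if $j$ is not of this form. Let $x_0$ and $x_1$ denote the coordinates of $x$ along $e_0$ and $e_1$. To each $x$ associate the linear functional $\Lambda x$ given by

$$\langle u,\Lambda x\rangle=S(x,u)+x_0u_1 .$$

Then

$$\langle e_{\gamma(s)},\Lambda s_n\rangle=n,\qquad\langle s_n,\Lambda e_{\gamma(s)}\rangle=-n,\qquad\langle x,\Lambda x\rangle=x_0x_1.\tag{4.1}$$

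Give $X$ the weak topology generated by the functionals $\Lambda x$, so that $X^*=\Lambda(X)$. Every nonzero vector begins a linearly independent sequence. Hence the second identity in (4.1) shows that $X$ is Hausdorff. The first shows that no nonzero element of $X^*$ vanishes on

$$N=\{u\mid u_0=u_1=0\},$$

so that $N$ is dense. The first identity also shows that a pointwise bounded subset of $X^*$ contains no linearly independent sequence. Such a subset is finite-dimensional and bounded, hence equicontinuous. Thus $X$ is barrelled.

Let $T$ be the restriction of $\Lambda$ to

$$D=\{x\mid x_1=x_0^3\}.$$

By the third identity in (4.1), $T$ is monotone. Suppose that $(x,x^*)$ can be added to its graph with monotonicity preserved. For $u\in N\subset D$ we have $\langle x,\Lambda u\rangle=-\langle u,\Lambda x\rangle$, and so

$$0\le\langle x-u,x^*-\Lambda u\rangle=\langle x,x^*\rangle-\langle u,x^*-\Lambda x\rangle .$$

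Since $N$ is a dense subspace, $x^*=\Lambda x$. Testing against the points $te_0+t^3e_1$ now gives $(x_0-t)(x_1-t^3)\ge0$ for all real $t$, whence $x_1=x_0^3$. Therefore $T$ is maximal.

The set $D$ contains $N$, so it is dense. It is the inverse image of a cubic curve under the linear surjection $x\mapsto(x_0,x_1)$. That curve has no interior point, and its convex hull is $\mathbf R^2$. Hence $\operatorname{core}D=\emptyset$ and $\operatorname{conv}D=X$.

## REFERENCES

1. I. Amemiya and Y. Kōmura, *Über nicht-vollständige Montelräume.* Math. Ann. 177 (1968), 273–277.

2. J. M. Borwein and S. Fitzpatrick, *Local boundedness of monotone operators under minimal hypotheses.* Bull. Austral. Math. Soc. 39 (1989), 439–441.

3. R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator.* arXiv:2609.13906 (2026).

4. P. M. Fitzpatrick, P. Hess, and T. Kato, *Local boundedness of monotone-type operators.* Proc. Japan Acad. 48 (1972), 275–277.

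5. S. Fitzpatrick, *Representing monotone operators by convex functions.* Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

6. P. Pérez Carreras and J. Bonet, *Barrelled locally convex spaces.* North-Holland, Amsterdam, 1987.

7. R. R. Phelps, *Lectures on maximal monotone operators.* arXiv:math/9302209 (1993).

8. A. Pietsch, *Nuclear locally convex spaces.* Springer, Berlin, 1972.

9. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators.* Michigan Math. J. 16 (1969), 397–407.

10. W. Roelcke and S. Dierolf, *On the three-space-problem for topological vector spaces.* Collect. Math. 32 (1981), 13–35.

11. S. Simons, *From Hahn–Banach to monotonicity.* Second edition, Lecture Notes in Math. 1693, Springer, 2008.

12. B. F. Svaiter, *Fixed points in the family of convex representations of a maximal monotone operator.* Proc. Amer. Math. Soc. 131 (2003), 3851–3859.

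13. M. D. Voisei, *The minimal context for local boundedness in topological vector spaces.* An. Ştiinţ. Univ. Al. I. Cuza Iaşi Mat. (N.S.) 59 (2013), 219–235.

14. ———, *The local equicontinuity of a maximal monotone operator.* arXiv:1410.3328 (2014).
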